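# A Short Proof of Ergodic Convergence for Personalized Bilevel Cloud-Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** CIDERS trains a language model across a cloud and its edge clients by alternating corrected local steps with knowledge distillation. Chen, Yu, Chung, Li and Yan bound its average optimality gap through eleven lemmas and a five-term Lyapunov function. We prove their theorem with two elementary lemmas, keeping its constants and removing its remainder. The proof is short because the stated assumptions force the upper-level objective to be constant. We therefore also give a short proof that does not use this degeneracy, under weaker assumptions that admit nonconstant objectives. Its key step is an exact change of variables that absorbs the consensus correction, even under client sampling. One descent inequality then gives the rate $O(T^{-1/2})$ to an explicit neighborhood. An example shows that the bias term in this neighborhood is sharp.

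**Index Terms:** personalized bilevel optimization, federated learning, consensus variates, Polyak–Łojasiewicz inequality, convergence.

## I. Introduction

Adapting a large language model to private data requires cooperation between a cloud, which holds the model, and edge devices, which hold the data. CIDERS [1] divides this work between two components. The clients train a small *messenger* by local steps corrected with consensus variates, and the cloud trains a compressed *backbone* by distillation. The main theorem of [1] says that the joint error of the two components, averaged over $T$ rounds, is at most a constant plus $O(T^{-1/2})$.

The argument in [1], the only one we know, follows five coupled quantities: a virtual distance, the client drift, two consensus lags and the joint gap. It also invokes convexity of the upper-level objective and a moment bound on a proximal residual. However, none of this is needed. Our contributions are as follows.

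*The theorem with its original constants:* We prove the bound of [1] for every horizon and every step size, without a remainder (Theorem 1). The proof consists of one gradient ascent step and one scalar recursion. It also shows that, as stated, the theorem carries information only about the backbone.

*A proof for nonconstant objectives:* We replace the uniform bounds responsible for this by weaker growth and alignment conditions, and obtain the same rate (Theorem 2). The proof covers local steps, proximal damping, client sampling and every correction coefficient $\gamma\in[0,1]$. It never needs to show that the variates track a gradient.

*A matching example:* A one-dimensional problem shows that the bias term of Theorem 2 is sharp. It also shows that the constants of [1] can fail if its uniform bounds are imposed only along the iterates.

## II. Related Works

### A. Federated Learning with Control Variates

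CIDERS combines control variates as in SCAFFOLD [2], the meta-objective of Per-FedAvg [3] and the model decomposition of FedBiOT [4]. Under full participation, zero-sum control variates are well known to cancel from the server update; see, e.g., [5, Sec. 5.1]. The geometric analysis of [1] also uses this fact. Proposition 4 below is its substitute for CIDERS under client sampling.

Shifted iterates are a standard device [6], [7], and a different shift appears in [1]. Our way of closing a loop of norm estimates is a small-gain argument, as used in distributed optimization by Nedić, Olshevsky and Shi [8].

### B. The Polyak–Łojasiewicz Inequality and Biased Gradients

Nguyen et al. [9] point out that bounded gradients conflict with strong convexity. Karimi, Nutini and Schmidt [10, Sec. 3] record the same conflict for the Polyak–Łojasiewicz (PL) inequality. Masiha, Kiyavash and Thiran [11, Thm. 2.1] prove a more general constancy theorem by following the ascending gradient flow. Lemma 5 is a discrete version of this known observation. Our alignment condition and final descent step follow the analysis of biased SGD [12], [13].

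### C. Discussion

The tools above are not new, and neither is the backbone recursion of Lemma 6, which appears in [1]. What we add is the reduction of the theorem to Lemmas 5 and 6, the change of variables for CIDERS, and the resulting proof of Theorem 2. Every statement we use is proved below.

## III. Problem Formulation

There are $N$ clients with losses $\mathcal L_i(v,w)$, where $v\in\mathbb R^d$ is the messenger and $w$ is the backbone.

*Lower level.* The distillation loss determines $w^*(v)=\arg\min_w\mathcal L_{\rm KD}(w;v)$.

*Upper level.* For an inner step size $\eta_{\rm in}>0$, the meta-objective and the first-order meta-gradient are

$$
\Phi(v)=\frac1N\sum_i\mathcal L_i\big(v-\eta_{\rm in}\nabla_v\mathcal L_i(v,w^*(v)),\,w^*(v)\big),\qquad
g_i(v,w)=\nabla_v\mathcal L_i\big(v-\eta_{\rm in}\nabla_v\mathcal L_i(v,w),\,w\big).
$$

Here $\nabla_v$ is the partial gradient in the first argument.

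*Joint gap.* With $\Phi^*=\inf\Phi$, the quantity to be bounded is

$$
J_t=\mathbb E[\Phi(v^{(t)})-\Phi^*]+R_t,\qquad R_t=\mathbb E\|w^{(t)}-w^*(v^{(t)})\|^2 .
$$

## IV. Methodology

We recall CIDERS in the form analyzed in the appendix of [1]. Its parameters are $\eta,\tau>0$, $\alpha\in(0,1]$, $\gamma\in[0,1]$, $\varepsilon\ge0$ and integers $K,E\ge1$. Its state consists of $v$, $w$, a global variate $c$ and local variates $c_i$. The initial state is square integrable and does not depend on $\eta$ or $T$. We omit the round index and mark the next round by $+$.

Each round draws a uniform subset $\mathcal S$ of $pN\ge1$ clients, independently of the past and of the minibatches. For client vectors $x_i$, we write $\bar x$ for the mean over all clients and $x_{\mathcal S}$ for the mean over $\mathcal S$. The symbol $\mathbb E_t$ denotes expectation given the history at the start of round $t$.

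### A. Client Update Procedure

Starting from $v_{i,0}=v$, client $i$ takes the steps

$$
v_{i,k+1}=v_{i,k}-\eta\,[u_{i,k}+\gamma(c-c_i)],\qquad u_{i,k}=\widehat g_{i,k}+\varepsilon(v_{i,k}-v),\qquad 0\le k<K, \tag{1}
$$

where $\widehat g_{i,k}$ estimates $g_i(v_{i,k},w)$. Put $\Delta_i=(v-v_{i,K})/(K\eta)$. For the analysis, we define these quantities for unselected clients too. Only selected clients change their variates:

$$
c_i^+=[1+\alpha(\gamma-1)]c_i+\alpha\Delta_i-\alpha\gamma c\qquad(i\in\mathcal S). \tag{2}
$$

### B. Server Update Procedure

With $s=\tau K\eta$, the server sets

$$
v^+=v-s\Delta_{\mathcal S},\qquad c^+=(1-\alpha)c+\alpha\Delta_{\mathcal S}. \tag{3}
$$

It then obtains $w^+$ from $w$ by $E$ stochastic gradient steps of size $\eta_{\rm KD}$ on $\mathcal L_{\rm KD}(\cdot\,;v^+)$.

## V. Theoretical Analysis

### A. Convergence Analysis

The assumptions are stated in Appendix A. Assumptions 1–4 come from [1]. They concern smoothness and the PL inequality, the lower level, the client noise, and uniform gradient bounds. Assumption 5 weakens Assumption 4. In their notation, put

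$$
\rho_R=2(1-\mu\eta_{\rm KD})^E,\qquad
D_R=\frac{\eta_{\rm KD}\sigma_{\rm KD}^2}{\mu}+8R_w^2(1-\mu\eta_{\rm KD})^E,\qquad
R_\infty=\frac{D_R}{1-\rho_R}.
$$

The main theorem of [1] (Theorem 1 there, with constants specified in its appendix) asserts that, for $\eta=\sqrt{V_0/(C_{\eta^2}T)}$,

$$
\frac1T\sum_{t<T}J_t\le\frac{C_\eta}{\delta_\Phi}+\frac2{\delta_\Phi}\sqrt{\frac{V_0C_{\eta^2}}T}+\frac{V_1}{\delta_\Phi T}+\frac{C_{\eta^3}V_0}{\delta_\Phi C_{\eta^2}T}+O(T^{-3/2}). \tag{4}
$$

Here $V_0,C_\eta,C_{\eta^2},C_{\eta^3}$ are positive constants. For $a\in(0,\frac12)$, $\varepsilon>0$ and positive weights $\omega_1,Q_2,Q_3,Q_4$,

$$
\begin{aligned}
\delta_\Phi&=\min\Big\{2(1-2a)K-2Q_3\beta\kappa_1^g,\ \ Q_4(1-\rho_R)-6\beta^2Q_2\big[(1-p\alpha)(1+\tfrac1\varepsilon)+2p\alpha\big]\Big\},\\
C_\eta&=2\omega_1(K-1)N\zeta^2\epsilon_2+Q_2\kappa_0^{(0)}+Q_3\kappa_3^g+Q_4D_R,\\
V_1&=Q_2C_0+Q_3\widetilde C_0+Q_4J_0 .
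\end{aligned}
$$

The auxiliary constants $\epsilon_2,\kappa_0^{(0)},\kappa_1^g,\kappa_3^g$ and the initial lags $C_0,\widetilde C_0$ are nonnegative. The conditions that [1] places on the weights say exactly that $\delta_\Phi>0$. We need only three immediate consequences:

$$
0<\delta_\Phi<Q_4(1-\rho_R),\qquad C_\eta\ge Q_4D_R,\qquad V_1\ge Q_4J_0. \tag{5}
$$

**Theorem 1 (Ergodic convergence).** *Under Assumptions 1, 2 and 4, for every $\eta>0$, every $T\ge1$ and all admissible weights,*

$$
\frac1T\sum_{t<T}J_t\le R_\infty+\frac{J_0}{(1-\rho_R)T}\le\frac{C_\eta}{\delta_\Phi}+\frac{V_1}{\delta_\Phi T}. \tag{6}
$$

*In particular, (4) holds with zero remainder.*

The proof shows that Assumptions 1 and 4 make $\Phi$ constant. The next theorem is proved without this fact. Its constants $\nu>0$ and $b\ge0$, from Assumption 5, measure the alignment and the bias of the mean client direction relative to $\nabla\Phi$.

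**Theorem 2 (Convergence without uniform bounds).** *Under Assumptions 1–3 and 5, there are $\eta_0,C>0$, independent of $\eta$ and $T$, such that for all $0<\eta\le\eta_0$ and $T\ge1$,*

$$
\frac1T\sum_{t<T}J_t\le R_\infty+\frac{b}{2\mu\nu}+C\Big(\eta+\frac1{\eta T}\Big). \tag{7}
$$

*For $\eta=\Theta(T^{-1/2})$, the last term is $O(T^{-1/2})$.*

In its lemma on the one-round progress of $\Phi$, [1] uses the identity

$$
\big\langle\nabla\Phi(v^{(t)}),\,\bar g(v^{(t)},w^{(t)})\big\rangle=\|\nabla\Phi(v^{(t)})\|^2 .
$$

This gives $\nu=1$ and $b=0$ whenever $\gamma<1$ or the variates start at zero. In that case Theorem 2 also recovers the original constants.

**Corollary 3.** *Under Assumptions 1–3 and 5 with $b=0$, the bound (4) holds at its prescribed step size, with zero remainder for all large $T$.*

The proofs are in Appendices B and C.

### B. Geometry of the Global Trajectory

Theorem 2 rests on an exact description of the correction. Define

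$$
h_i=\frac1K\sum_{k<K}u_{i,k},\qquad n=c-\frac{\bar c}{p},\qquad \theta=\alpha(1-\gamma).
$$

Summing (1) gives $\Delta_i=h_i+\gamma(c-c_i)$. Hence (2) becomes

$$
c_i^+=(1-\alpha)c_i+\alpha h_i\quad(i\in\mathcal S),\qquad\text{so that}\qquad \bar c^+-\bar c=\alpha p\,(h_{\mathcal S}-c_{\mathcal S}). \tag{8}
$$

By (3), $c^+-c=\alpha[h_{\mathcal S}+\gamma(c-c_{\mathcal S})-c]$. The terms in $h_{\mathcal S}$ therefore cancel from $n^+-n$, leaving

$$
n^+=n-\theta(c-c_{\mathcal S})=(1-\theta)n+\theta\,(c_{\mathcal S}-\bar c/p). \tag{9}
$$

Thus the mean correction telescopes when $\gamma<1$, and $n$ is conserved when $\gamma=1$. This suggests the following definitions.

| Case | Offset $e$ | Shift $m$ | Direction $y$ | Gain $\lambda$ |
|---|---|---|---|---|
| $\gamma<1$ | $0$ | $\gamma n/\theta$ | $h_{\mathcal S}$ | $1$ |
| $\gamma=1$ | $p\,n^{(0)}$ | $(1-p)\bar c/(\alpha p^2)$ | $(h_{\mathcal S}+e+\bar c-c_{\mathcal S})/p$ | $1/p$ |

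**Proposition 4 (Absorbing the correction).** *The shifted messenger $z=v-sm$ satisfies*

$$
z^+=z-sy,\qquad \mathbb E_t\,y=\lambda\,(\mathbb E_t\bar h+e).
$$

*Proof.* By (3), $z^+-z=-s(\Delta_{\mathcal S}+m^+-m)$. If $\gamma<1$, then (9) gives $m^+-m=-\gamma(c-c_{\mathcal S})$. If $\gamma=1$, then (8) and (9) give

$$
m^+-m=\frac{1-p}{p}(h_{\mathcal S}-c_{\mathcal S}),\qquad \Delta_{\mathcal S}=h_{\mathcal S}-c_{\mathcal S}+\frac{e+\bar c}{p}.
$$

In both cases $\Delta_{\mathcal S}+m^+-m=y$. Uniform sampling gives $\mathbb E_tc_{\mathcal S}=\bar c$ and $\mathbb E_th_{\mathcal S}=\mathbb E_t\bar h$. ∎

## VI. An Example

*Setup.* Let $v,w\in\mathbb R$, $0<r<\frac14$, $\eta_{\rm in}=\frac12$ and $\eta_{\rm KD}=1$. Use exact gradients and zero initial variates, with

$$
\mathcal L_i(v,w)=\tfrac12v^2+w,\qquad \mathcal L_{\rm KD}(w;v)=\tfrac12(w-r\sin v)^2 .
$$

Then $\Phi(v)=v^2/8+r\sin v$ is $(\frac14+r)$-smooth and strongly convex with $\mu=\frac14-r$. Moreover $g_i=v/2=2(\Phi'-r\cos v)$, so $\Phi'g_i\ge(\Phi')^2-r^2$. For large $E$, Assumptions 1–3 and 5 hold with $\nu=1$ and $b=r^2$, and $R_\infty\to0$ as $E\to\infty$.

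*Sharpness.* Started at $v=w=0$, the algorithm never moves. By smoothness,

$$
J_t=\Phi(0)-\Phi^*\ge\frac{\Phi'(0)^2}{2(\frac14+r)}=\frac{2r^2}{1+4r},\qquad\text{while}\qquad\frac b{2\mu\nu}=\frac{2r^2}{1-4r}.
$$

The ratio of the two expressions tends to $1$ as $r\to0$. Hence the coefficient of the bias term in (7) cannot be reduced.

*Bounds along the iterates.* The inequalities of Assumption 4 hold along this constant trajectory. Fix $Q_4=(1-2a)K$ and let $\omega_1,Q_2,Q_3\to0$. Then $C_\eta/\delta_\Phi\to R_\infty$, which is smaller than $J_t$ for large $E$. So (4) fails for suitable admissible weights and all large $T$. The condition $b=0$ therefore cannot simply be dropped from Corollary 3.

## VII. Conclusion

Under its stated assumptions, the ergodic bound for CIDERS follows from the backbone recursion alone. Under weaker assumptions that allow a nonconstant objective, a shift of the messenger reduces the analysis to that of biased SGD. Neither proof needs recursions for the consensus lags or a coupled Lyapunov function.

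## Appendix: Proofs of the Convergence Results

### A. Assumptions

**Assumption 1 (Smoothness and PL).** Each $\nabla_v\mathcal L_i$ is $L$-Lipschitz in $v$. The function $\Phi$ is bounded below and $\beta$-smooth, and $\|\nabla\Phi(v)\|^2\ge2\mu(\Phi(v)-\Phi^*)$ on $\mathbb R^d$, where $\beta,\mu>0$.

**Assumption 2 (Lower level).** Each $\mathcal L_{\rm KD}(\cdot\,;v)$ is $L_y$-smooth and $\mu$-strongly convex, and $\|w^*(v)\|\le R_w$. Its stochastic gradients are conditionally unbiased, with variance at most $\sigma_{\rm KD}^2$. Also $0<\eta_{\rm KD}\le1/L_y$ and $\rho_R<1$.

**Assumption 3 (Client noise).** Given the past, $\widehat g_{i,k}$ has mean $g_i(v_{i,k},w)$ and variance at most $\sigma^2$.

**Assumption 4 (Uniform bounds).** For all $i,v,w$,

$$
\|\nabla_v\mathcal L_i(v,w)\|\le G,\qquad \frac1N\sum_j\|\nabla_v\mathcal L_j(v,w)-\nabla\Phi(v)\|^2\le\zeta^2 .
$$

These four assumptions add nothing to the hypotheses of [1]:

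- Assumption 1 is contained in its Assumptions 1 and 2.
- Assumption 2 collects the lower-level parts of its Assumptions 1 and 5 and the conditions in the proof of its lower-level lemma, through which $\rho_R$ and $D_R$ are defined. The inequality $\rho_R<1$ follows from $\delta_\Phi>0$.
- Assumption 3 follows from its Assumption 5 and its definition of the estimator.
- Assumption 4 is contained in its Assumptions 4 and 6.

**Assumption 5 (Growth and alignment).** Put $F=\bar g(v,w)+e$, with $e$ as in Section V-B. There are $G_0,b\ge0$ and $\nu>0$, independent of $\eta$ and $T$, such that the iterates $(v,w)$ of every round satisfy

$$
\|g_i(v,w)\|\le G_0(1+\|\nabla\Phi(v)\|)\ \text{ for all } i,\qquad
\mathbb E\langle\nabla\Phi(v),F\rangle\ge\nu\,\mathbb E\|\nabla\Phi(v)\|^2-b .
$$

Given Assumption 1, Assumption 4 implies Assumption 5, even if it is imposed only at the iterates. Indeed, $\|g_i-\nabla_v\mathcal L_i\|\le L\eta_{\rm in}G$. This gives $\|g_i\|\le(1+L\eta_{\rm in})G$ and $\|F-\nabla\Phi\|\le\chi:=\zeta+L\eta_{\rm in}G+\|e\|$. Since $2\langle\nabla\Phi,F\rangle\ge\|\nabla\Phi\|^2-\|F-\nabla\Phi\|^2$, we may take $\nu=\frac12$ and $b=\frac12\mathbb E\chi^2$.

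### B. Basic Lemmas and the Proof of Theorem 1

For nonnegative real sequences and $q\in(0,1]$, we will use the implication

$$
x_{t+1}\le(1-q)x_t+qf_t\ \text{ for all }t\quad\Longrightarrow\quad\frac1T\sum_{t<T}x_t\le\frac1T\sum_{t<T}f_t+\frac{x_0}{qT}. \tag{10}
$$

It follows by summing $qx_t\le x_t-x_{t+1}+qf_t$.

**Lemma 5 (Upper level).** *Under Assumptions 1 and 4, $\Phi\equiv\Phi^*$.*

*Proof.* Assumption 4 gives $\|\nabla\Phi\|\le G+\zeta$, so $M=\sup(\Phi-\Phi^*)$ is finite by the PL inequality. For every $v$, smoothness and the PL inequality give

$$
M\ge\Phi\big(v+\tfrac1\beta\nabla\Phi(v)\big)-\Phi^*\ge\Phi(v)-\Phi^*+\frac{\|\nabla\Phi(v)\|^2}{2\beta}\ge\Big(1+\frac\mu\beta\Big)(\Phi(v)-\Phi^*).
$$

Taking the supremum yields $M\ge(1+\mu/\beta)M$, so $M=0$. ∎

**Lemma 6 (Lower level).** *Under Assumption 2,*

$$
\frac1T\sum_{t<T}R_t\le R_\infty+\frac{R_0}{(1-\rho_R)T}.
$$

*Proof.* Let $f=\mathcal L_{\rm KD}(\cdot\,;v^+)$, with minimizer $x^*=w^*(v^+)$ and minimum $f^*$. Strong convexity and smoothness give

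$$
\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*+\tfrac\mu2\|x-x^*\|^2,\qquad\|\nabla f(x)\|^2\le2L_y(f(x)-f^*).
$$

Expanding the square and using $\eta_{\rm KD}L_y\le1$, we obtain

$$
\|x-\eta_{\rm KD}\nabla f(x)-x^*\|^2\le(1-\mu\eta_{\rm KD})\|x-x^*\|^2 .
$$

Unbiased noise adds at most $\eta_{\rm KD}^2\sigma_{\rm KD}^2$ per step in expectation. The starting point satisfies $\mathbb E\|w-x^*\|^2\le2R_t+8R_w^2$. After $E$ steps,

$$
R_{t+1}\le(1-\mu\eta_{\rm KD})^E(2R_t+8R_w^2)+\eta_{\rm KD}\sigma_{\rm KD}^2/\mu=\rho_RR_t+D_R .
$$

Now apply (10) with $q=1-\rho_R$ and $f_t=R_\infty$. ∎

**Proof of Theorem 1.** Lemma 5 gives $J_t=R_t$, so Lemma 6 is the first inequality of (6). By (5), $1/(1-\rho_R)\le Q_4/\delta_\Phi$, $Q_4D_R\le C_\eta$ and $Q_4J_0\le V_1$, which give the second. The other explicit terms of (4) are nonnegative. ∎

### C. Key Lemma and the Proof of Theorem 2

This part uses neither Assumption 4 nor Lemma 5. For a random sequence $x$ indexed by rounds, define

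$$
\|x\|_T=\Big(\frac1T\sum_{t<T}\mathbb E\|x^{(t)}\|^2\Big)^{1/2},\qquad\text{and put}\qquad X=\|\nabla\Phi(v)\|_T .
$$

This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $\eta\in(0,1]$ and $T$. By Assumption 1, each $g_i$ is Lipschitz in $v$ with constant $L_g=L(1+\eta_{\rm in}L)$.

**Lemma 7 (Mean-square bounds).** *Under Assumptions 1, 3 and 5, there is $\eta_0\in(0,1]$, independent of $T$, such that for $\eta\le\eta_0$,*

$$
\|m\|_T+\|y\|_T\lesssim1+X,\qquad D:=\max_{i,\,k<K}\|v_{i,k}-v\|_T\lesssim\eta(1+X).
$$

*Proof.* Let $U=\max_{i,\,k<K}\|u_{i,k}\|_T$, so that $\|h_i\|_T\le U$. We have

$$
\|g_i(v_{i,k},w)\|\le G_0(1+\|\nabla\Phi(v)\|)+L_g\|v_{i,k}-v\|.
$$

Since $\nabla\Phi$ is Lipschitz, each update in (1)–(3) preserves square integrability. Hence $U,D,X$ are finite. The same inequality gives

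$$
U\le\sigma+G_0(1+X)+(L_g+\varepsilon)D. \tag{11}
$$

Client $i$ is selected with probability $p$, independently of $(c_i,h_i)$. So (8) and convexity of the squared norm give

$$
\mathbb E\|c_i^+\|^2\le(1-\alpha p)\,\mathbb E\|c_i\|^2+\alpha p\,\mathbb E\|h_i\|^2 .
$$

By (10), $\|c_i\|_T\lesssim1+U$. The same bound follows for $\bar c$, $c_{\mathcal S}$ and $h_{\mathcal S}$, because $\|x_{\mathcal S}\|\le(pN)^{-1}\sum_i\|x_i\|$.

If $\theta>0$, convexity and (10) applied to (9) give $\|n\|_T\lesssim1+U$. If $\theta=0$, this holds because $n$ is conserved. As $c$, $m$ and $y$ are fixed linear combinations of these vectors,

$$
\|c\|_T+\|m\|_T+\|y\|_T\lesssim1+U .
$$

Summing (1) now gives $D\lesssim\eta(1+U)$, and (11) becomes $U\lesssim1+X+\eta U$. For small $\eta_0$, the last term is absorbed on the left. Thus $U\lesssim1+X$, which proves both claims. ∎

**Proof of Theorem 2.** By Proposition 4 and Assumption 3, $\mathbb E_ty=\lambda(F+\phi)$, where

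$$
\phi=\frac1{NK}\sum_{i,k}\mathbb E_t\big[g_i(v_{i,k},w)-g_i(v,w)+\varepsilon(v_{i,k}-v)\big].
$$

Jensen's inequality gives $\|\phi\|_T\le(L_g+\varepsilon)D$ and, as $\lambda\ge1$, $\|F+\phi\|_T\le\|y\|_T$. Smoothness along $z^+=z-sy$ gives

$$
\mathbb E\Phi(z^+)\le\mathbb E\Phi(z)-s\lambda\,\mathbb E\langle\nabla\Phi(z),F+\phi\rangle+\tfrac12\beta s^2\,\mathbb E\|y\|^2. \tag{12}
$$

Since $\|\nabla\Phi(v)-\nabla\Phi(z)\|\le\beta s\|m\|$, we also have

$$
\langle\nabla\Phi(v),F\rangle\le\langle\nabla\Phi(z),F+\phi\rangle+\beta s\|m\|\,\|F+\phi\|+\|\nabla\Phi(v)\|\,\|\phi\| .
$$

Take expectations and average over $t<T$. We use Assumption 5 on the left, telescope (12) for the first term on the right, and apply Cauchy–Schwarz to the other two:

$$
\nu X^2-b\le\frac{\mathbb E\Phi(z^{(0)})-\Phi^*}{s\lambda T}+\frac{\beta s}{2\lambda}\|y\|_T^2+\beta s\|m\|_T\|y\|_T+(L_g+\varepsilon)XD .
$$

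Here $s=\tau K\eta$, and $\mathbb E\Phi(v^{(0)}-sm^{(0)})-\Phi^*\lesssim1$ by smoothness. Lemma 7 therefore gives a constant $C'$ with

$$
\nu X^2\le b+C'\Big(\frac1{\eta T}+\eta+\eta X^2\Big). \tag{13}
$$

Decrease $\eta_0$ so that $C'\eta_0\le\nu/2$. Then $X^2\lesssim1+1/(\eta T)$, and hence $\eta X^2\lesssim\eta+1/(\eta T)$. Substituting this into (13) yields

$$
X^2\le\frac b\nu+C''\Big(\eta+\frac1{\eta T}\Big).
$$

By the PL inequality, the average of $\mathbb E[\Phi(v^{(t)})-\Phi^*]$ is at most $X^2/(2\mu)$. Adding Lemma 6 and using $1/T\le1/(\eta T)$ proves (7). ∎

**Proof of Corollary 3.** By (5) and $C_\eta>0$,

$$
R_\infty\le\frac{C_\eta}{Q_4(1-\rho_R)}<\frac{C_\eta}{\delta_\Phi}.
$$

At the prescribed step size, (7) with $b=0$ bounds the average gap by $R_\infty+O(T^{-1/2})$. For large $T$, this is below the first term of (4). ∎

### D. Discussion of the Bounds

*Size of the neighborhood.* For given $\nu$ and $b$, the limit in (7) consists only of the distillation error and the bias of the mean direction. Client noise, client sampling and local drift affect only the vanishing term. If the lower level is solved exactly, then $R_t=0$ for $t\ge1$, and both proofs apply with $R_\infty$ replaced by $0$.

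*Constants.* We have not optimized $C$ or $\eta_0$ in Theorem 2. They depend on the initial state and the fixed parameters. They exist for each $\gamma\in[0,1]$, but our estimates are not uniform as $\gamma\uparrow1$.
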